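\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Kuu}{K_{uu}}
\newcommand{\Kuf}{K_{uf}}
\newcommand{\Kff}{K_{ff}}

\title{Variational Orthogonal Features in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Variational orthogonal features provide an unbiased estimator of the evidence lower bound (ELBO) for stationary Gaussian process priors. With $M$ features, $T$ samples and minibatch size $\tilde N$, it costs $\cO(\tilde NT+M^2T)$. Linear cost in $M$ has required a mean-field approximation, and the estimator comes without a variance bound. We remove the approximation and bound the variance. In fixed dimension, after one pass over the data, we estimate the ELBO at the \emph{optimal dense} covariance, without bias, in expected time $\tO(MT)$. The variance bound does not depend on $M$. The running time holds at bounded signal-to-noise ratio for random inputs from a class of densities that includes Gaussians and their mixtures. It holds simultaneously for all continuous stationary kernels, which we access through local moments of the spectral measure. The main step shows that, for every such kernel, the optimal covariance is within polylogarithmic factors of an explicit banded matrix.
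\end{abstract}

\section{Introduction}

Exact Gaussian process (GP) regression on $N$ observations takes $\cO(N^3)$ time with standard linear algebra. Sparse variational methods summarize the process by $M$ features and replace the log marginal likelihood by a lower bound \citep{titsias,hensman13}. Rough kernels and short lengthscales call for large $M$, and the dependence of each training step on $M$ then limits what can be computed.

\citet{vof} introduced \emph{variational orthogonal features} (VOF), which are uncorrelated under a given stationary prior. Their unbiased estimator of the ELBO costs $\cO(\tilde NT+M^2T)$, or $\cO(\tilde NT+MT)$ if the variational covariance is restricted to be diagonal. They justify this restriction for eigenfunction features, with $M$ fixed and $N\to\infty$, and leave open how $T$ must grow with $M$. Later Fourier methods for broad classes of kernels move the dependence on $N$ into a precomputation. They then pay either $\cO(M^3)$ per step \citep{iff}, or $\cO(M\log M)$ for each iteration of a solver \citep{efgp} applied to a system whose condition number can be of order $N$ \citep{barnett}. In this work we obtain a cost nearly linear in $M$ for the whole step. We restrict neither the variational covariance nor the shape of the spectrum, and instead assume some regularity of the input density.

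Section~\ref{sec:back} fixes notation and the model of computation. Section~\ref{sec:main} constructs the features and states the main result, Proposition~\ref{prop:main}. Its proof rests on Proposition~\ref{prop:band}, which compares the optimal covariance with a banded matrix, uniformly over kernels and for every $M$. Proposition~\ref{prop:batch} covers the original minibatch setting. On every dataset, it replaces $T$ in both costs of \citet{vof} by a polylogarithmic factor, and leaves essentially only the noise from subsampling the data. Full proofs are in the appendices.

\section{Background}\label{sec:back}

The dimension $D$ is fixed, and $C$ denotes constants that depend only on $D$. We observe $y_n=f(x_n)+\text{noise}$ at $N\ge2$ inputs in $\X=[-1,1]^D$, with independent $\mathcal N(0,\sigma^2)$ noise. The prior on $f$ is a zero-mean GP with a continuous stationary kernel. By Bochner's theorem,
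\[
k(x,x')=\int_{\R^D}e^{i\omega\cdot(x-x')}\,d\mu(\omega)
\]
for a finite symmetric measure $\mu$, which need not have a density. We write $k_0=\mu(\R^D)$ for the prior variance and $\beta=k_0/\sigma^2$ for the signal-to-noise ratio.

\paragraph{Variational Inference with Orthogonal Features}
Let $u$ be jointly Gaussian with $f$, with mean zero and covariance $\Kuu=I$. Let $\phi(x)=\operatorname{cov}(u,f(x))$, and let $\Kuf$ have columns $\phi(x_n)$. Under $q(u)=\mathcal N(m,S)$, the value $f(x)$ has mean $\phi(x)^\top m$ and variance $k_0+\phi(x)^\top(S-I)\phi(x)$. The ELBO is
\[
\cL(m,S)=\sum_{n=1}^N\mathbb E_q\log p(y_n\mid f(x_n))-\mathrm{KL}[q(u)\,\|\,p(u)].
\]
Put $G=\sigma^{-2}\Kuf\Kuf^\top$, $A=I+G$ and $b=\sigma^{-2}\Kuf y$, and note that $\tr G\le N\beta$. The ELBO is maximized by $S^\star=A^{-1}$ and $m^\star=A^{-1}b$ \citep{titsias}, where it equals
\begin{equation}\label{eq:opt}
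\cL^\star=-\frac N2\log(2\pi\sigma^2)-\frac{\|y\|^2}{2\sigma^2}-\frac{N\beta-\tr G}{2}+\frac12b^\top A^{-1}b-\frac12\log\det A .
\end{equation}

\paragraph{Features in the Spectral Domain}
For $v$ in the complex space $L^2(\mu)$, define
\[
e_x(\omega)=e^{-i\omega\cdot x},\qquad g_v(x)=\langle v,e_x\rangle=\int e^{i\omega\cdot x}v(\omega)\,d\mu(\omega).
\]
Then $|g_v|\le\|v\|_{L^1(\mu)}\le\sqrt{k_0}\,\|v\|$, where $\|v\|$ is the $L^2(\mu)$ norm. Call $v$ \emph{Hermitian} if it equals $v^\sharp(\omega)=\overline{v(-\omega)}$. The Hermitian functions form a real Hilbert space. The $e_x$ span a dense subspace of it, by uniqueness of Fourier transforms. Hence $e_x\mapsto f(x)$ extends to an isometry onto the mean-square closure of the span of $f$. Orthonormal Hermitian functions $\psi_l$ therefore define features with $\Kuu=I$ and $\phi_l=g_{\psi_l}$. When $d\mu=s\,d\omega$, these are the VOF of \citet{vof} associated with the functions $\psi_l\sqrt s$, understood as mean-square limits.

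\paragraph{Model of Computation}
We count exact arithmetic operations, with elementary functions at unit cost. We assume that a moment $\int_{Q_j}(\omega-j)^\alpha d\mu$ over a unit cell $Q_j$, defined below, can be obtained in time polynomial in $|\alpha|$. The notation $\tO$ hides a factor
\[
C\log^C\!\big(NM(2+\beta)(1+\|y\|/\sigma)/(\epsilon\eta\delta)\big),
\]
where $\epsilon,\eta,\delta\in(0,1)$ are the tolerances introduced below. When one precomputation serves many kernels, $\beta$ and $1/\sigma$ in this logarithm stand for upper bounds fixed in advance.

\section{Frequency-Localized Orthogonal Features}\label{sec:main}

We want each feature to use only a narrow range of frequencies. For $j\in\Z^D$, let the cell $Q_j$ consist of the frequencies that round coordinatewise to $j$, with ties rounded towards zero. Thus $Q_{-j}=-Q_j$. Fix an integer $\Omega\ge1$. The cells with $\|j\|_\infty\le\Omega$ partition the cube $\Q=[-\Omega-\frac12,\Omega+\frac12]^D$.

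Fix $\epsilon\le1/N$ and let $r$ be the least positive integer with $(D/2)^r/r!\le\epsilon$. Let $V\subset L^2(\mu)$ consist of the functions that vanish outside $\Q$ and are polynomials of degree less than $r$ on each cell. Let $\Pi$ be the orthogonal projection onto $V$, which acts on each cell separately. The dimension of $V$ is at most
\[
M=(2\Omega+1)^D\binom{r+D-1}{D}=\tO(\Omega^D),
\]
with equality if $\mu$ has a positive density. All costs are stated in terms of this $M$.

On each cell, apply Gram--Schmidt to $(i(\omega-j))^\alpha\mathbf 1_{Q_j}$, $|\alpha|<r$, in a fixed order, dropping dependent terms. This gives an orthonormal \emph{cell basis} $\{\pi_{j,a}\}$ of $V$ with $\pi_{j,a}^\sharp=\pi_{-j,a}$. Our features correspond to the orthonormal Hermitian functions
\[
\pi_{0,a},\qquad(\pi_{j,a}+\pi_{-j,a})/\sqrt2,\qquad i(\pi_{j,a}-\pi_{-j,a})/\sqrt2,
\]
with one $j$ taken from each nonzero pair $\{j,-j\}$. The change between the two bases is unitary and costs $\cO(M)$, so we use the same letters for $G$, $A$, $S^\star$ and $b$ in both. In either basis, $A$ is the matrix of the form $\|v\|^2+\sigma^{-2}\sum_n|g_v(x_n)|^2$ on $V$.

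\begin{prop}\label{prop:feat}
For every continuous stationary kernel these features satisfy $\Kuu=I$. For all $x\in\X$,
\begin{equation}\label{eq:res}
\|\mathbf 1_\Q e_x-\Pi e_x\|\le\epsilon\sqrt{k_0}\qquad\text{and}\qquad k_0-\|\phi(x)\|^2\le\mu(\Q^c)+k_0\epsilon^2 .
\end{equation}
\end{prop}
\begin{proof}
Orthogonality holds by construction. On $Q_j$ we have $e_x(\omega)=e^{-ij\cdot x}e^{-i(\omega-j)\cdot x}$ with $|(\omega-j)\cdot x|\le D/2$. Taylor expansion to degree $r-1$ has pointwise error at most $(D/2)^r/r!$, which gives the first bound. The second follows from $k_0-\|\phi(x)\|^2=\|e_x-\Pi e_x\|^2$.
\end{proof}

We next specify the condition on the inputs. Let $p$ be a probability density on $\X$, extended by zero to $\R^D$. For $h\in(0,1]$ and $\Gamma\ge1$, we call $p$ \emph{$(h,\Gamma)$-regular} if
\begin{equation}\label{eq:reg}
p(x')\le\Gamma\,\big(p(x)+1/N\big)\qquad\text{for all }x,x'\in\R^D\text{ with }\|x-x'\|_\infty\le h .
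\end{equation}
This limits how abruptly $p$ can fall. It requires neither continuity nor a positive lower bound.

\begin{prop}[Main result]\label{prop:main}
After a precomputation of cost $\tO(N+M)$ that does not involve the kernel, one can form an estimator $\widehat\cL$ from $T\ge1$ samples such that, for every dataset in $\X$ and every continuous stationary kernel,
\begin{equation}\label{eq:var}
\mathbb E\,\widehat\cL=\cL^\star,\qquad
\operatorname{Var}\widehat\cL\le\frac1{2T}\sum_{n=1}^N\log^2\!\Big(1+\frac{\lambda_n(\Kff)}{\sigma^2}\Big)+\eta^2\le\frac{N\beta}{2T}+\eta^2 .
\end{equation}
Here $\lambda_n(\Kff)$ are the eigenvalues of the kernel matrix. The expected cost of the estimator is as follows.
\begin{enumerate}
\item[(a)] If the inputs are i.i.d.\ from an $(h,\Gamma)$-regular density, of which only $h$ need be known, it is
\[
\tO\big(Mh^{-2D}+MT\,h^{-D}\,\Gamma^{3/2}\sqrt{1+\beta}\big).
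\]
\item[(b)] Let $D=1$ and let the inputs be i.i.d.\ from $p$, where $0\le w\le p\le\Gamma(w+1/N)$ for a known step function $w$ with $J\ge1$ jumps and some $\Gamma\ge1$. Then it is $\tO\big(MJ^2+MTJ\sqrt{\Gamma(1+\beta)}\big)$, with $\log(2+\|w\|_\infty)$ among the hidden logarithms.
\item[(c)] For arbitrary inputs it is $\tO\big(MT\min\{M,(1+N\beta)^{1/3}\}\big)$.
\end{enumerate}
The bounds in (a) and (b) hold with probability at least $1-\delta$ over the inputs, simultaneously for all kernels, noise variances and outputs. At the same costs with $T=1$, one can deterministically compute $m^\star$, or $S^\star z$ for a unit vector $z$, to within $\eta$.
\end{prop}

Because one event serves all kernels, the running time remains valid when the kernel is chosen using the data. By \eqref{eq:var}, $T$ need not grow with $M$. At bounded $\beta$, a single sample estimates $\cL^\star/N$ with standard deviation $\cO(N^{-1/2})$.

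\subsection{Examples}\label{sec:ex}

In both families below the cost is $\tO(MT\sqrt{1+\beta})$. The hidden constants may depend on the input distribution, but not on the kernel.

\subsubsection{Gaussian Mixtures and Other Light-Tailed Inputs}
Let the inputs have a density $p_0$ on $\R^D$. Suppose that, for a $C^1$ function $U$ and constants $c\ge1$, $a_1\ge0$, $a_2>0$,
\[
c^{-1}e^{-U}\le p_0\le ce^{-U},\qquad\|\nabla U(x)\|_1\le c(1+\|x\|_\infty)^{a_1},\qquad U(x)\ge\|x\|_\infty^{a_2}/c-c .
\]
This holds for nondegenerate Gaussians and their finite mixtures, for products of Laplace or logistic densities, and for any density within a constant factor of one of these.

Take $R$ to be a large multiple of $\log^{1/a_2}(N/\delta)$. Then the mass outside $[-R,R]^D$ is at most $\delta/N$, and $2R^Dp_0(x)\le1/N$ whenever $\|x\|_\infty\ge R/2$. Condition on the event that all inputs lie in $[-R,R]^D$, which has probability at least $1-\delta$. The points $x_n/R$ are then i.i.d.\ with a density $p(x)\propto p_0(Rx)$ on $\X$ satisfying $p(x)\le2R^Dp_0(Rx)$. The rescaled kernel is still stationary.

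Let $h=\frac12(1+R)^{-a_1-1}$ and $\|x-x'\|_\infty\le h$. If both points lie in $\X$, then $p(x')\le c^2e^cp(x)$. If only $x'$ does, then $\|x'\|_\infty\ge\frac12$ and so $p(x')\le1/N$. Otherwise $p(x')=0$. Thus \eqref{eq:reg} holds with constant $\Gamma$ and polylogarithmic $1/h$.

\subsubsection{Densities with Jumps in One Dimension}
If $p$ is bounded above and below on its support, a known interval, then (b) applies with $J=2$. More generally, let $p$ be a known bounded density with a fixed number of monotone pieces. Round $p$ down to a power of two, and replace it by zero where $p<1/N$. This gives a step function with $\Gamma=2$ and $J=\cO(\log N)$.

\subsection{When the Optimal Covariance is Comparable to a Banded Matrix}\label{sec:band}

The mean-field covariance is obtained by inverting the diagonal entries of $A$. We invert overlapping diagonal blocks and add the results. Set
\[
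L=\log(eNM/\delta),\qquad\gamma=L^3\beta,\qquad d=\lceil\log_2(DN)\rceil,\qquad W=\lceil4d/h\rceil .
\]
For $t\in\Z^D$, the \emph{window} $V_t\subset V$ is spanned by the $\pi_{j,a}$ with $\|j-Wt\|_\infty\le W$. Let $R_t$ select the corresponding coordinates in the cell basis. Summing over nonzero windows, define
\begin{equation}\label{eq:B}
B=\sum_tR_t^*\big(R_t(A+\gamma I)R_t^*\big)^{-1}R_t .
\end{equation}
The entries of $B$ vanish between cells more than $2W$ apart.

\begin{prop}\label{prop:band}
Let the inputs be i.i.d.\ from an $(h,\Gamma)$-regular density. With probability at least $1-\delta$, simultaneously for all continuous stationary kernels and all $\sigma>0$,
\[
\frac1{C\Gamma^2}\,B\;\preceq\;S^\star\;\preceq\;C\,\Gamma\,(1+\beta)\,L^{D+3}\,B .
\]
\end{prop}

No relation between $M$ and $N$ is assumed. The spectrum may have atoms and gaps, and the masses of neighbouring cells may differ by any factor.

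\begin{proof}[Sketch of Proof]
It suffices to split each $v\in V$ into windows, and to add such pieces together, without greatly increasing the energy $\int|g_v|^2p$. A smooth cut in frequency at scale $W$ replaces $p$ in this energy by a blurred density $p*\rho$, where $\rho$ does not depend on $\mu$. Under $p*\rho$, distant windows are exactly orthogonal. Condition \eqref{eq:reg} makes $p$ and $p*\rho$ comparable, up to errors that are absorbed by $\|v\|^2$. Finally, a restricted isometry inequality passes from $p$ to the observed inputs. It uses only the total variation of the Fourier transform of $g_v$, so it covers all kernels at once. Appendix~\ref{app:band} gives the proof.
\end{proof}

\subsection{Unbiased Estimation of the ELBO}\label{sec:est}

We use $B$ only as a preconditioner, so the factors in Proposition~\ref{prop:band} affect the running time and leave the ELBO unchanged. Products with $A$ reduce to fast Fourier transforms (FFTs), and preconditioned conjugate gradients then applies $S^\star$ in nearly linear time. The same holds at every larger noise level. Telescoping over noise levels gives products with $\log A$, and hence a stochastic trace estimator of $\log\det A$. Randomizing the working precision removes the remaining numerical bias. Appendix~\ref{app:main} carries out these steps and proves Proposition~\ref{prop:main}.

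The same transforms apply to minibatches, with no precomputation and no assumption on the inputs.

\begin{prop}\label{prop:batch}
For any $m$, and any $S$ given by a Cholesky factor, the usual estimate of $\cL(m,S)$ from a minibatch of $\tilde N$ points in $\X$ can be evaluated deterministically to within $\eta$. The cost is $\tO(\tilde N+M^2)$, or $\tO(\tilde N+M)$ if $S$ is diagonal, with $\log(2+\|m\|+\|S\|)$ among the hidden logarithms. At the same expected costs, the evaluation can be made exactly unbiased with added variance at most $\eta^2$.
\end{prop}

\subsection{Convergence to the Exact Posterior}\label{sec:conv}

The gap $\log p(y)-\cL^\star$ is the KL divergence from the variational posterior to the exact posterior. For fixed inputs and $y$ drawn from the model, its expectation is at most $\sigma^{-2}\tr(\Kff-\Kuf^\top\Kuu^{-1}\Kuf)$ \citep{rates}. By Proposition~\ref{prop:feat},
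\[
\mathbb E_y\big[\log p(y)-\cL^\star\big]\le\frac{N\mu(\Q^c)}{\sigma^2}+N\beta\epsilon^2 .
\]
Only the tail mass of the spectrum enters. Suppose that $\mu(\Q^c)\le k_0(\ell\Omega)^{-2\nu}$ for all $\Omega$, as holds for a Mat\'ern-$\nu$ kernel with lengthscale proportional to $\ell$. Then an expected gap of at most $\Delta$ is reached with
\[
M=\tO\big(1+\ell^{-D}(N\beta/\Delta)^{D/(2\nu)}\big).
\]
For Mat\'ern kernels this is, up to logarithms, what the same trace bound gives for eigenfunction features. In particular, fix $\ell$, $\beta$ and $\Delta$, let $\nu\ge D/2$, and take inputs as in Section~\ref{sec:ex}. With $T=1$, the entire computation then takes expected time $\tO(N)$ for every kernel obeying this tail bound.

\section{Limitations}

\paragraph{Input distributions}
For $D\ge2$ we do not prove a nearly linear cost for densities that drop abruptly to zero, such as the uniform density on a cube. Equation \eqref{eq:var}, part (c) of Proposition~\ref{prop:main} and Proposition~\ref{prop:batch} still apply to them.

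\paragraph{Dimension and signal-to-noise ratio}
The powers of the logarithms grow with $D$. The number of features reflects the volume of a cube containing most of the spectrum, even when the spectrum is sparse inside that cube. The cost in (a) and (b) also grows as $\sqrt\beta$.

\paragraph{Implementation}
\citet{vof} need only point values of a spectral density, whereas we need its moments over unit cells. These integrals do not involve the data, but they are a stronger form of access. Our results are operation counts in exact arithmetic. We have not analyzed rounding or hyperparameter gradients, and we report no experiments.

\section{Related Work}

Structured feature covariances were obtained for Mat\'ern kernels by \citet{vff} and for kernels on the sphere by \citet{sphere}. \citet{tronarp} derive closed-form orthonormal expansions for several stationary kernels from a principle close to that of VOF. \citet{iff} average Fourier features over disjoint cells. Our features are a higher-order version of that idea, orthonormalized against $\mu$.

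Compressing the data into statistics that allow fast matrix products is due to \citet{yadav} and, in the Fourier domain, \citet{efgp}. These works bound the cost of one solver iteration by a nearly linear function of the number of basis functions. Proposition~\ref{prop:band} adds a polylogarithmic bound on the number of iterations. To our knowledge it is the first such bound for scattered inputs that holds for all stationary kernels. The fast factorizations of \citet{hodlr} and \citet{schafer} are complementary. They do not need random inputs, but rely on the kernel being smooth away from the diagonal or being the Green's function of an elliptic operator. \citet{ngpan} study preconditioners for the related class of Toeplitz-plus-diagonal matrices.

Several tools in our proofs are standard. Equation \eqref{eq:B} is an additive Schwarz preconditioner, and our proof follows the usual pattern of stable splitting and colouring \citep{toselli}, here carried out in frequency. The sampling inequality comes from compressed sensing \citep{bdjr}. Part (b) uses hierarchical low-rank structure, which \citet{wilber} exploit for one-dimensional nonuniform Fourier systems. Part (c) uses the trace argument of \citet{spielman}. The trace estimator is that of \citet{hutchinson}, combined with conjugate gradients for GPs by \citet{gardner}. The debiasing step follows \citet{rhee}, and \citet{potap} use randomized truncation for GPs.

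\section{Conclusions}

For regular input densities in fixed dimension, orthogonal features can reach nearly linear cost in $M$ without a mean-field approximation, and with a number of samples that does not grow with $M$. The reason is that the optimal covariance is comparable to a matrix that is banded in frequency, with a bandwidth that does not depend on the kernel. Whether the same cost can be reached for all kernels when the density has hard edges in two or more dimensions is left open.

\appendix

\section{Proof of Proposition~\ref{prop:band}}\label{app:band}

Let $\tau=L^3\ge1$. For $v\in L^2(\mu)$ vanishing outside $\Q$, define the quadratic forms
\[
\cE(v)=\sum_{n=1}^N|g_v(x_n)|^2+\tau k_0\|v\|^2,\qquad\cP(v)=N\!\int|g_v|^2p+\tau k_0\|v\|^2 .
\]

\subsection{One Sampling Event for All Kernels}

We use Theorem 1.1 of \citet{bdjr} with their bound $K$ equal to one. It states that there are absolute constants $\kappa_0,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_N$ be independent copies of a random vector $X\in\mathbb C^{n'}$ whose coordinates have modulus at most one. Let $\mathcal T\subset\{c:\|c\|_1\le\sqrt s\}$ and $\vartheta\in(0,\kappa_0)$, and suppose $N\ge c_0\vartheta^{-2}s\log(en')\log^2(s/\vartheta)$. Then, with probability at least $1-2e^{-\vartheta^2N/s}$,
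\begin{equation}\label{eq:rip}
\sup_{c\in\mathcal T}\Big|\frac1N\sum_n|\langle c,X_n\rangle|^2-\mathbb E|\langle c,X\rangle|^2\Big|\le c_1\vartheta\Big(1+\sup_{c\in\mathcal T}\mathbb E|\langle c,X\rangle|^2\Big).
\end{equation}

\begin{lemma}\label{lem:sample}
Let the inputs be i.i.d.\ from any density $p$ on $\X$. With probability at least $1-\delta$, we have $C^{-1}\cP(v)\le\cE(v)\le C\cP(v)$ for every $\mu$ and every $v\in L^2(\mu)$ vanishing outside $\Q$.
\end{lemma}

\begin{proof}
Let $\mathcal F=\Q\cap N^{-1}\Z^D$, which has $n'\le(2N)^DM$ points. Write $g^c(x)=\sum_{\xi\in\mathcal F}c_\xi e^{i\xi\cdot x}$. Fix an absolute constant $\vartheta<\min(\kappa_0,1)$ with $c_1\vartheta\le\frac14$, and set $s=N/(C_1\tau)$ for a large $C_1=C_1(D)$. If $s<1$, the lemma follows from $|g_v|^2\le k_0\|v\|^2$, so assume $s\ge1$.

We have $\log(en')\log^2(s/\vartheta)\le CL^3$. For $C_1$ large enough, \eqref{eq:rip} therefore holds with probability at least $1-\delta$ for
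\[
X_n=(e^{-i\xi\cdot x_n})_{\xi\in\mathcal F},\qquad\mathcal T=\Big\{c:\|c\|_1\le\sqrt s,\ \int|g^c|^2p\le1\Big\}.
\]
This event does not involve $\mu$. If $\|c\|_1\le a$ with $a>0$, then $c/(\int|g^c|^2p+a^2/s)^{1/2}$ lies in $\mathcal T$. On the event, it follows that
\begin{equation}\label{eq:grid}
\Big|\sum_n|g^c(x_n)|^2-N\!\int|g^c|^2p\Big|\le\frac12\Big(N\!\int|g^c|^2p+C_1\tau a^2\Big).
\end{equation}

Given $\mu$ and $v\ne0$, put $a=\sqrt{k_0}\|v\|$. Move the complex measure $v\,d\mu$ onto $\mathcal F$ by rounding each coordinate towards zero. The resulting masses $c$ satisfy $\|c\|_1\le a$, and $|g_v-g^c|\le Da/N$ on $\X$. Consider
\[
\Big(\sum_n|g(x_n)|^2+C_1\tau a^2\Big)^{1/2}\qquad\text{and}\qquad\Big(N\!\int|g|^2p+C_1\tau a^2\Big)^{1/2}.
\]
For $g=g^c$ these agree up to a factor $\sqrt2$, by \eqref{eq:grid}. Each is at least $a$, and each changes by at most $Da$ when $g^c$ is replaced by $g_v$. They therefore agree up to a factor $C$ for $g=g_v$.
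\end{proof}

For the rest of this appendix we work on the event of Lemma~\ref{lem:sample}.

\subsection{A Band-Limited Blur}

Let $\chi_1$ be the density of a sum of $d$ independent uniform variables on $[-\frac W{2d},\frac W{2d}]$. It is even, supported in $[-\frac W2,\frac W2]$ and bounded by $d/W$. Hence $1/W\le\|\chi_1\|_2^2\le d/W$. Put $\chi(\omega)=\prod_l\chi_1(\omega_l)$ and
\[
\hat\chi(z)=\int\chi(\omega)e^{i\omega\cdot z}d\omega=\prod_{l=1}^D\Big(\frac{\sin(Wz_l/2d)}{Wz_l/2d}\Big)^d,\qquad\rho=\frac{\hat\chi^2}{(2\pi)^D\|\chi\|_2^2}.
\]
By Plancherel's theorem, $\rho$ is a probability density. Its characteristic function is $\hat\rho=\chi*\chi/\|\chi\|_2^2$, which vanishes when $\|\omega\|_\infty\ge W$. Since $Wh\ge4d$, a union bound over coordinates gives
\begin{equation}\label{eq:tail}
\int_{\|z\|_\infty>h}\rho\le\frac{DW}\pi\int_h^\infty\Big(\frac{2d}{Wz}\Big)^{2d}dz=\frac{2dD}{\pi(2d-1)}\Big(\frac{2d}{Wh}\Big)^{2d-1}\le D2^{-d}\le\frac1N .
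\end{equation}

Let $\bar p=p*\rho$, and define $\bar\cP$ like $\cP$ with $\bar p$ in place of $p$. We claim that
\begin{equation}\label{eq:blur}
\bar\cP\le C\Gamma\cP\qquad\text{and}\qquad\cP\le C\Gamma\bar\cP .
\end{equation}
For the first inequality, split $\bar p(x)=\int p(x-z)\rho(z)\,dz$ according to whether $\|z\|_\infty\le h$. By \eqref{eq:reg}, the near part is at most $\Gamma p+(\Gamma/N)\mathbf 1_{[-2,2]^D}$. By \eqref{eq:tail}, the far part has integral at most $1/N$. Thus
\[
N\!\int|g_v|^2\bar p\le\Gamma N\!\int|g_v|^2p+(4^D\Gamma+1)k_0\|v\|^2 .
\]
For the second, average $p(x)\le\Gamma(p(x-z)+1/N)$ against $\rho$ over $\|z\|_\infty\le h$, a set of mass at least $\frac12$. This gives $p\le2\Gamma\bar p+(\Gamma/N)\mathbf 1_\X$, and we conclude in the same way.

\subsection{Splitting into Windows}

\begin{lemma}\label{lem:split}
Every $v\in V$ can be written as $\sum_tv_t$ with $v_t\in V_t$, such that $\sum_t\|v_t\|^2\le\|v\|^2$ and $\sum_t\cE(v_t)\le C\Gamma d^D\cE(v)$.
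\end{lemma}

\begin{proof}
Let $I_t=Wt+[-\frac W2,\frac W2)^D$ and
\[
v_t^0(\omega)=v(\omega)\int_{I_t}\chi(\omega-\xi)\,d\xi .
\]
The integrals are nonnegative, sum to one over $t$, and vanish for $\omega$ outside $Wt+[-W,W]^D$. Hence $\sum_tv_t^0=v$ and $\sum_t\|v_t^0\|^2\le\|v\|^2$.

For fixed $x$, consider the windowed Fourier transform
\[
F_x(\xi)=\int\chi(\omega-\xi)e^{i\omega\cdot x}v(\omega)\,d\mu(\omega).
\]
It is bounded and compactly supported. Fubini's theorem gives
\[
g_{v_t^0}(x)=\int_{I_t}F_x(\xi)\,d\xi\qquad\text{and}\qquad\int F_x(\xi)e^{i\xi\cdot z}d\xi=\hat\chi(z)\,g_v(x+z).
\]
By Cauchy--Schwarz on each $I_t$, followed by Plancherel's theorem,
\[
\sum_t|g_{v_t^0}(x)|^2\le W^D\!\int|F_x|^2=W^D\|\chi\|_2^2\int|g_v(x+z)|^2\rho(z)\,dz .
\]
We have $W^D\|\chi\|_2^2\le d^D$. Integrating against $p$ and using \eqref{eq:blur},
\[
\sum_t\cP(v_t^0)\le d^D\bar\cP(v)\le C\Gamma d^D\cP(v).
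\]

Now set $v_t=\Pi v_t^0$. Since $\Pi$ acts cell by cell, $v_t\in V_t$. Also $\sum_tv_t=v$ and $\|v_t\|\le\|v_t^0\|$. For $x\in\X$, \eqref{eq:res} gives
\[
|g_{v_t}(x)-g_{v_t^0}(x)|=|\langle v_t^0,\Pi e_x-\mathbf 1_\Q e_x\rangle|\le\epsilon\sqrt{k_0}\,\|v_t^0\| .
\]
As $N\epsilon^2\le\tau$, this implies $\cP(v_t)\le3\cP(v_t^0)$. Lemma~\ref{lem:sample} converts $\cP$ into $\cE$ on both sides.
\end{proof}

\subsection{Recombining Windows}

\begin{lemma}\label{lem:join}
If $v=\sum_tv_t$ with $v_t\in V_t$, then $\|v\|^2\le4^D\sum_t\|v_t\|^2$ and $\cE(v)\le C\Gamma^2\sum_t\cE(v_t)$.
\end{lemma}

\begin{proof}
If $\|t-t'\|_\infty\ge4$, the supports of $v_t$ and $v_{t'}$ are at least $2W-1\ge W$ apart in some coordinate. So $\langle v_t,v_{t'}\rangle=0$. Writing $\hat p$ for the characteristic function of $p$, we also have
\[
\int g_{v_t}\overline{g_{v_{t'}}}\,\bar p=\iint v_t(\omega)\overline{v_{t'}(\omega')}\,\hat p(\omega-\omega')\hat\rho(\omega-\omega')\,d\mu(\omega)\,d\mu(\omega')=0 .
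\]
Group the indices $t$ by their $4^D$ residues modulo $4$. Within each group the pieces are orthogonal for both $\|\cdot\|^2$ and $\bar\cP$. Cauchy--Schwarz across the groups gives the first claim, and also $\bar\cP(v)\le4^D\sum_t\bar\cP(v_t)$. Apply \eqref{eq:blur} and Lemma~\ref{lem:sample} to both sides of the latter.
\end{proof}

\subsection{The Matrix Inequality}

Identify $v\in V$ with its coordinates in the cell basis. The matrix $A'=A+\gamma I$ represents the form $\|v\|^2+\sigma^{-2}\cE(v)$. Let $A_t'=R_tA'R_t^*$. The windows cover all coordinates, so $B$ is positive definite. We have the standard identity
\begin{equation}\label{eq:schwarz}
v^*B^{-1}v=\min\Big\{\sum_tc_t^*A_t'c_t:\ \sum_tR_t^*c_t=v\Big\}.
\end{equation}
To check it, put $z=B^{-1}v$ and sum the inequalities $c_t^*A_t'c_t\ge2\operatorname{Re}z^*R_t^*c_t-z^*R_t^*(A_t')^{-1}R_tz$. Equality holds at $c_t=(A_t')^{-1}R_tz$, which is admissible.

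Lemmas~\ref{lem:split} and~\ref{lem:join} together with \eqref{eq:schwarz} give $(C\Gamma^2)^{-1}A'\preceq B^{-1}\preceq C\Gamma d^DA'$. Finally, $A\preceq A'\preceq(1+L^3\beta)A$ and $d\le CL$. Taking inverses proves Proposition~\ref{prop:band}.\qed

\section{Fast Transforms}\label{app:fast}

\paragraph{Exponential sums}
Given $n$ points $x\in\X$, consider the matrix $(e^{ij\cdot x})$ with $\|j\|_\infty\le2\Omega$. A matrix with entrywise distance at most $\zeta\le\frac12$ from it, or its transpose, can be applied in time $C(n+\Omega^D\log(2\Omega))\log^C(1/\zeta)$. We recall the argument of \citet{anderson}. Let $P\in(4\Omega,8\Omega]$ be a power of two, and round each $x$ to the nearest $\bar x\in(2\pi/P)\Z^D$. Then $|j\cdot(x-\bar x)|\le2D$, so a Taylor polynomial of degree $\cO(\log(1/\zeta))$ approximates $e^{ij\cdot(x-\bar x)}$ to within $\zeta$. Each monomial $j^\alpha(x-\bar x)^\alpha$ costs one pass over the points and one FFT of size $P^D$.

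\paragraph{Expansion of the features}
Fix an order $r'$ and put $\epsilon'=(D/2)^{r'}/r'!$. Define a matrix $F$, block diagonal over cells, by
\[
F_{(j,\alpha),(j,a)}=\frac1{\alpha!}\int_{Q_j}(i(\omega-j))^\alpha\pi_{j,a}(\omega)\,d\mu(\omega),\qquad|\alpha|<r' .
\]
The cell basis and $F$ are computed from the moments in time polynomial in $r+r'$ per cell. By Bessel's inequality, each row of $F$ has norm at most $\sqrt{k_0}$. The Taylor expansion from Proposition~\ref{prop:feat} gives, for $v\in V$ and $x\in\X$,
\begin{equation}\label{eq:exp}
\Big|g_v(x)-\sum_{j,\alpha}(Fv)_{j,\alpha}\,x^\alpha e^{ij\cdot x}\Big|\le\epsilon'\sqrt{k_0}\,\|v\| .
\end{equation}

\begin{lemma}\label{lem:fast}
Let $\eta'\in(0,\frac12]$. From kernel-independent statistics computed in time $\tO(N+M)$, we can in time $\tO(M)$ construct a vector $\tilde b$ and a representation of a Hermitian matrix $\tilde G$ with $\|\tilde b-b\|\le\eta'$ and $\|\tilde G-G\|\le\eta'$. An entry of $\tilde G$ costs $\tO(1)$, and a product with $\tilde G$ costs $\tO(M)$. Here $\tO$ also hides powers of $\log(1/\eta')$.
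\end{lemma}

\begin{proof}
The statistics are $\sum_nx_n^\alpha e^{ij\cdot x_n}$ and $\sum_ny_nx_n^\alpha e^{-ij\cdot x_n}$, for $\|j\|_\infty\le2\Omega$ and $|\alpha|<2r'$. They determine
\[
H_{(j,\alpha),(j',\alpha')}=\sum_nx_n^{\alpha+\alpha'}e^{i(j'-j)\cdot x_n},\qquad Y_{j,\alpha}=\sum_ny_nx_n^\alpha e^{-ij\cdot x_n}.
\]
Compute them by the transform above, and enforce conjugate symmetry in $j$. Call the results $\tilde H$ and $\tilde Y$, and set $\tilde G=\sigma^{-2}F^*\tilde HF$ and $\tilde b=\sigma^{-2}F^*\tilde Y$.

Let $M'$ be the order of $H$, so that $\|F\|^2\le k_0M'$. For $\epsilon'\le1$, \eqref{eq:exp} gives
\[
\|\tilde G-G\|\le N\beta(3\epsilon'+M'^2\zeta),\qquad\|\tilde b-b\|\le\sqrt\beta\,\sigma^{-1}\|y\|_1(\epsilon'+M'\zeta).
\]
Both are at most $\eta'$ for some $r'=\tO(1)$ and $\log(1/\zeta)=\tO(1)$. The blocks of $F$ then have size $\tO(1)$. For each pair $(\alpha,\alpha')$, the matrix $\tilde H$ acts as a convolution in $j$ and is applied by FFT.
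\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
Let $s_l$ be the columns of the Cholesky factor of $S$. The marginal variance at $x$ is $k_0+\sum_l(\phi(x)^\top s_l)^2-\sum_l\phi_l(x)^2$. Each of $\phi^\top m$, $\phi^\top s_l$ and $\phi_l$ has the form $g_v$, so it has an expansion \eqref{eq:exp}. The square of such an expansion has the same form, with the ranges of $j$ and $\alpha$ doubled. Its coefficients cost $\tO(M)$ by FFT. They cost only $\tO(1)$ if $v$ occupies at most two cells, as happens for $\phi_l$ and for every column of a diagonal factor.

Add the coefficients, and evaluate the resulting sums on the minibatch with the transform above. The KL term is computed directly from $m$ and the Cholesky factor. Errors are amplified only polynomially in $N$, $M$, $\beta$, $\|y\|/\sigma$, $\|m\|$ and $\|S\|$, so $r'$ and $\log(1/\zeta)$ of size $\tO(1)$ suffice. The last assertion follows from the construction in Appendix~\ref{app:debias}, applied conditionally on the minibatch.
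\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\subsection{Linear Systems}

We need products $(I+\theta G)^{-1}z$ for $\theta\in(0,1]$. Run conjugate gradients on $I+\theta\tilde G$, starting from zero, until the residual is at most $\eta'\|z\|$. Since $I+\theta\tilde G\succeq\frac12I$, the output is within $4\eta'\|z\|$ of the exact product. This accuracy holds on every dataset and for any positive definite preconditioner. Only the number of steps depends on the inputs.

With preconditioned condition number $\kappa$, $n$ steps reduce the error in the energy norm by a factor of at most $2e^{-2n/\sqrt\kappa}$. The spectrum of $I+\theta\tilde G$ lies in $[\frac12,N\beta+\frac32]$, so $\tO(\sqrt\kappa)$ steps suffice.

\paragraph{Case (a)}
The matrix $I+\theta G$ is $A$ for noise variance $\sigma^2/\theta$. Proposition~\ref{prop:band} therefore applies to it on the same event, with $\theta\beta$ in place of $\beta$. Replacing $G$ by $\tilde G$ changes this matrix, and each block in \eqref{eq:B}, by a factor between $\frac12$ and $\frac32$ in the semidefinite order. Hence $\kappa\le C\Gamma^3(1+\beta)L^{D+3}$.

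Each block has order $\tO(h^{-D})$, and each coordinate belongs to at most $3^D$ blocks. Forming and inverting all blocks costs $\tO(Mh^{-2D})$. Each step then costs $\tO(Mh^{-D})$.

\paragraph{Case (b)}
Appendix~\ref{app:1d} gives a preconditioner with $\kappa\le C\Gamma(1+\beta)L^3$. It costs $\tO(MJ^2)$ to build and $\tO(MJ)$ to apply.

\paragraph{Case (c)}
Use no preconditioner, and let $l=\lceil(1+N\beta)^{1/3}\rceil$. Since $\tr G\le N\beta$, at most $l$ eigenvalues $\lambda_i$ of $I+\theta\tilde G$ exceed $\frac32+N\beta/l$. The polynomial $\prod_i(1-\lambda/\lambda_i)$ vanishes at these eigenvalues and has modulus at most one on $[\frac12,\frac32+N\beta/l]$. Multiply it by the usual Chebyshev polynomial for that interval. By the polynomial optimality of conjugate gradients, $l+\tO(\sqrt{1+N\beta/l})=\tO(l)$ steps suffice. The method also terminates within $M$ steps. Each step costs $\tO(M)$.

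\medskip
Taking $\theta=1$ proves the claims about $m^\star$ and $S^\star z$.

\subsection{The Estimator and its Variance}

Draw independent vectors $z_1,\dots,z_T$ of independent uniform signs in the real feature basis. Let $Z$ be the right side of \eqref{eq:opt} with $\log\det A$ replaced by $T^{-1}\sum_tz_t^\top(\log A)z_t$. For a real symmetric matrix $E$, the variable $z^\top Ez$ has mean $\tr E$ and variance $2\sum_{i\ne j}E_{ij}^2$. Therefore
\[
\mathbb EZ=\cL^\star,\qquad\operatorname{Var}Z\le\frac{\|\log A\|_F^2}{2T}\le\frac1{2T}\sum_n\log^2\big(1+\lambda_n(\Kff)/\sigma^2\big).
\]
The last step holds because $G$ has the same nonzero eigenvalues as $\sigma^{-2}\Kuf^\top\Kuf\preceq\sigma^{-2}\Kff$. Since $\log^2(1+a)\le a$ for $a\ge0$, the sum is at most $N\beta$.

To compute $Z$, define $E_i=\frac12\big(I-(I+2^{-i}G)^{-1}\big)$. Then $0\preceq E_i\preceq\frac12I$ and
\[
I-E_i=(I+2^{-i-1}G)(I+2^{-i}G)^{-1}.
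\]
All these matrices commute. Taking logarithms, telescoping, and truncating the series for $-\log(I-E_i)$ gives, for any integer $\Lambda\ge1$,
\[
\Big\|\log A-\sum_{i=0}^{\Lambda-1}\sum_{l=1}^{\Lambda}\frac{E_i^l}{l}\Big\|\le(N\beta+\Lambda)2^{-\Lambda}.
\]
Each sample needs $\Lambda^2$ solves, and all samples share $\Lambda$ preconditioners. A computed product $E_iz$ has error at most $2\eta'\|z\|$. For $\eta'\le\frac14$, a computed $E_i^lz$ thus has error at most $2l\eta'\|z\|$. As $\|z_t\|^2\le M$, each quadratic form is obtained with error at most
\[
M\big((N\beta+\Lambda)2^{-\Lambda}+2\Lambda^2\eta'\big).
\]
The term $\tr G$ is obtained from the diagonal of $\tilde G$ with error at most $M\eta'$. The term $b^\top A^{-1}b$ needs one more solve and has error at most $C\eta'(1+\|b\|)^2$, where $\|b\|\le\sqrt{N\beta}\,\|y\|/\sigma$.

Consequently, for each integer $i\ge0$ we can compute from the same samples a real number $Z_i$ with
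\[
|Z_i-Z|\le\frac{2^{-i}\eta}{4N},
\]
using $\Lambda$ and $\log(1/\eta')$ of size $(1+i)\,\tO(1)$. The stored statistics are those needed for $Z_0$, whose cost is the one stated in (a), (b) or (c). Call this cost $\mathcal C$. Computing $Z_i$, including more precise statistics, costs $(1+i)^C\,\tO(\mathcal C+N)$.

\subsection{Removing the Bias}\label{app:debias}

Independently of the samples, draw $K$ with $\mathbb P(K=i)=2^{-i}/N$ for $i\ge1$, and $K=0$ otherwise. Return
\[
\widehat\cL=Z_0+\mathbf 1_{\{K\ge1\}}\,N2^K(Z_K-Z_{K-1}).
\]
Given the samples, the expectation of $\widehat\cL$ is the absolutely convergent series $Z_0+\sum_{i\ge1}(Z_i-Z_{i-1})=Z$. The correction has modulus at most $3\eta/4$, so $|\widehat\cL-Z|\le\eta$ always. Hence $\mathbb E\widehat\cL=\cL^\star$ and $\operatorname{Var}\widehat\cL\le\operatorname{Var}Z+\eta^2$, which is \eqref{eq:var}.

The data are revisited only with probability $1/N$. The expected cost of the correction is
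\[
\sum_{i\ge1}\frac{2^{-i}}N(1+i)^C\,\tO(\mathcal C+N)=\tO(\mathcal C).
\]
This completes the proof of Proposition~\ref{prop:main}.\qed

\section{The One-Dimensional Preconditioner}\label{app:1d}

We treat $\theta=1$, since other values amount to a change of noise variance. Let $A_w\succeq I$ be the matrix of the form $(1+\gamma)\|v\|^2+\sigma^{-2}N\int|g_v|^2w$ on $V$. The assumption $w\le p\le\Gamma(w+1/N)$ and Lemma~\ref{lem:sample} give
\[
C^{-1}A_w\preceq A+\gamma I\preceq C\Gamma A_w
\]
for all kernels at once. The inverse of any Hermitian matrix within $\frac12$ of $A_w$ in norm is therefore a preconditioner with $\kappa\le C\Gamma(1+\gamma)$. We construct one that is cheap to apply.

By \eqref{eq:exp} with $r'=\tO(1)$, the matrix $A_w$ is within $\frac14$ of $(1+\gamma)I+\sigma^{-2}NF^*H^wF$, where
\[
H^w_{(j,\alpha),(j',\alpha')}=\int x^{\alpha+\alpha'}e^{i(j'-j)x}w(x)\,dx .
\]
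For $j\ne j'$, integration by parts expresses this entry as a sum of terms $c\,e^{ij'a}e^{-ija}(j'-j)^{-l}$. Here $a$ ranges over the $J$ jump points and $1\le l<2r'$. Each coefficient $c$ is independent of $j$ and $j'$, and satisfies $|c|\le(2r')!\,\|w\|_\infty$.

Bisect the interval of cells recursively, stopping at intervals of at most $J$ cells. Consider an off-diagonal block with $j\le j_0<j'$. Divide its columns into $\cO(\log(2\Omega))$ groups according to $j'-j_0\in[2^n,2^{n+1})$, $n\ge0$. Within a group, write
\[
j'-j=\varrho\,(1+\xi),\qquad\varrho=j_0-j+3\cdot2^{n-1}\ge1,\qquad\xi=\frac{j'-j_0-3\cdot2^{n-1}}{\varrho},
\]
so that $|\xi|\le\frac13$. Each term of the binomial series for $\varrho^{-l}(1+\xi)^{-l}$ is a function of $j$ times a function of $j'$. The error after $n_1$ terms is at most $3\cdot2^l(2/3)^{n_1}$. Taking $n_1=\tO(1)$ makes the total error over all blocks at most $\frac14$ in norm, after multiplication by $\sigma^{-2}N$, $F^*$ and $F$. We use adjoints for the blocks below the diagonal.

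Since $F$ is block diagonal over cells, the result is a positive definite matrix within $\frac12$ of $A_w$ whose off-diagonal blocks have explicit factorizations of rank $\tO(J)$. At each node of the bisection, it is a block diagonal matrix plus a term of rank $\tO(J)$. Both the node matrix and its diagonal blocks are positive definite, so the Woodbury identity applies recursively, as in \citet{hodlr}. A solve costs $\tO(MJ)$ on each of the $\cO(\log(2\Omega))$ levels. The setup needs $\tO(J)$ solves with the children of each node, together with dense factorizations of order $\tO(J)$ at the nodes and leaves. Its total cost is $\tO(MJ^2)$.

\end{document}
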